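\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Minimum-Size Recursive McCormick Linearization Is Quasi-NP-Hard to Approximate Within an Almost Linear Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Recursive McCormick Linearization (RML) of a multilinear program builds every monomial from bilinear products with disjoint supports. Raghunathan, Cardonha, Bergman, and Nohra showed that finding a minimum-size RML is NP-hard. Linearizing each monomial separately is within a factor $d-1$ of the minimum, where $d$ is the degree. We show that this guarantee is almost the best possible when the degree is part of the input. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm achieves the ratio $d/2^{(\log d)^{\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$. The same bound holds with $d$ replaced by the number $n$ of variables or by the number $m$ of monomials, which almost matches the classical ratios $O(n/\log n)$ and $O(m/\log m)$. The key construction is a subset of a six-dimensional grid that cannot be partitioned into lines, even fractionally, but that can be partitioned once any one of many designated lines is added to it.
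\end{abstract}

\section{Introduction}

This article studies how well the smallest linearization of a multilinear program (MLP) can be approximated. An MLP with $n$ variables and $m$ monomials has the form
\begin{equation}\label{mlp}
\min_{\boldsymbol{x}\in\Omega}\; f(\boldsymbol{x})=\sum_{i=1}^m \alpha_i\prod_{j\in J_i}x_j,
\end{equation}
where $\Omega$ is $[0,1]^n$ or $\{0,1\}^n$, the coefficients $\alpha_i$ are nonzero, and the index sets $J_i\subseteq[n]$ are distinct. Its degree is $d=\max_i|J_i|$.

A \emph{Recursive McCormick Linearization} (RML) repeatedly introduces an artificial variable for the product of two factors with disjoint supports, and relaxes that product by the envelopes of \citet{McC}. An artificial variable can serve many monomials, so the choice of products matters.

\begin{example}\label{ex:sharing}
Let $I_1,\dots,I_p,I'_1,\dots,I'_p$ be disjoint sets of size $p$, and take the $p^2$ monomials with index sets $I_i\cup I'_k$. Linearizing them separately takes $p^2(2p-1)$ products. Building the $2p$ sets first, and then one product per monomial, takes fewer than $3p^2$. Sharing thus saves a factor proportional to the degree $d=2p$.
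\end{example}

\citet{RCBN} study the problem of finding a minimum-size RML. They prove that it is NP-hard, formulate it as a mixed-integer program whose size is exponential in $d$, and compare a heuristic, \texttt{Greedy}, with the sequential rule \texttt{Seq} used by solvers. Both rules are within a factor $d-1$ of the minimum, but so is a linearization that shares nothing. We ask whether an efficient algorithm can guarantee substantially more. Under a standard complexity assumption, it cannot.

Our contributions are the following:
\begin{itemize}
\item \textbf{Hardness in the degree:} Assume that NP has no randomized algorithms with running time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. For MLPs of unbounded degree and every fixed $\varepsilon\in(0,1)$, we rule out the approximation ratio $d/2^{(\log d)^\varepsilon}$, and hence the ratio $d^{1-\varepsilon}$.
\item \textbf{Hardness in the dimensions:} Under the same assumption, we rule out the ratios $n/2^{(\log n)^\varepsilon}$ and $m/2^{(\log m)^\varepsilon}$. The optimal exponent is therefore $1$ for each of $d$, $n$, and $m$, taken separately.
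\item \textbf{An obstruction to sharing:} We turn a list of binary matrices into an MLP. If the matrices contain suitable all-ones submatrices, the MLP has a small RML. If they contain no large all-ones submatrix, then with high probability every RML is larger by a factor close to $n$. This step needs no complexity assumption.
\end{itemize}

We discuss earlier work in \S\ref{sec:lit} and fix notation in \S\ref{sec:def}. The results are stated in \S\ref{sec:min}, and \S\ref{sec:gadget} contains the main construction. \S\ref{sec:end} lists open questions. The remaining proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Following \citet{RCBN}, \citet{Kha} and \citet{SW} compared the strength of RMLs with that of the extended flower relaxation. The size of an RML has a longer history under other names. Minimizing it is the \textsc{Ensemble Computation} problem of \citet{GJ}. It is also the problem of finding a smallest cancellation-free circuit, or SUM circuit, for a binary matrix; see the survey by \citet{JS}.

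The closest approximation results are due to \citet{AM}, who allow the two factors of a product to overlap. They prove NP-hardness below the ratio $1.0051$ in degree three, where overlaps do not change the optimum. They also obtain the ratio $1.278$ in degree three and $d-3/2$ in general. \citet{BMP} prove constant-factor hardness for linear circuits over $\F_2$. We know of no published super-constant hardness result for minimum-size RMLs.

Lower bounds for such circuits usually come from the absence of large all-ones submatrices, an idea of Nechiporuk, Mehlhorn, and Pippenger \citep[see][]{JS}. Our Lemma~\ref{lem:rect} is a variant of it. \citet{Find} exploit disjointness to bound the SUM complexity of a Kronecker product in terms of the biclique partition number, whose approximability is studied by \citet{CHHK}. We use random labels in a grid instead of a Kronecker product. Our analysis is in the spirit of lifting theorems in communication complexity \citep{GLMWZ}, although it uses none of them.

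The source problem of our reduction is related to maximum balanced biclique. \citet{Khot} proved polynomial hardness for that problem, assuming that NP has no randomized subexponential-time algorithms, and \citet{KS} extended his method to bipartite expansion. \citet{Man} proved almost linear hardness under the Small Set Expansion Hypothesis, which we do not assume. Our appendix follows Khot's plan: minimum distance of codes, homogeneous constraints on a polynomial, a low-degree test, and Fourier analysis. We prove the version we need, which differs in two respects. It makes polylogarithmically many queries, so that its size is quasi-polynomial. It also uses all scalar multiples of the witness, so that the hidden submatrices cover almost all rows. The last step is a randomized product in the style of \citet{BS}.

\section{Linearization of Multilinear Programs}\label{sec:def}

\subsection{Proper Triple Sets}

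We use the model of \citet{RCBN}. A \emph{triple} $(J,J',J'')$ consists of two disjoint non-empty sets $J$ and $J'$, its \emph{tails}, and their union $J''$, its \emph{head}, which is contained in some $J_i$. It represents the product $y_{J''}=y_Jy_{J'}$, where $y_{\{j\}}=x_j$.

\begin{definition}
A set $T$ of triples is \emph{proper} if it has a subset $T'$ such that every $J_i$ with $|J_i|>1$, and every tail in $T'$ with more than one element, is the head of a triple in $T'$. A proper set $T$ defines an RML of \emph{size} $|T|$. We write $\opt(f)$ for the minimum size.
\end{definition}

The disjoint union of $k$ sets that have already been built costs at most $k-1$ further triples. The value $\opt(f)$ depends neither on $\Omega$ nor on the coefficients. For a binary matrix $M$, let $f_M$ be the sum of the distinct monomials whose index sets are the supports of the nonzero rows of $M$, and let $\opt(M)=\opt(f_M)$.

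We write $\log$ for the binary logarithm. A quantity is \emph{quasi-polynomial} in $N$ if it is at most $2^{(\log N)^{O(1)}}$, and BPQP denotes bounded-error randomized quasi-polynomial time.

\subsection{Linearizations and Rectangles}

A \emph{rectangle} is the product of a set of rows and a set of columns. A small RML partitions most of the ones of $M$ into large rectangles.

\begin{lemma}\label{lem:rect}
Let $M$ be a binary matrix with at most $R$ rows, and let $s\ge2$ be an integer. There are pairwise disjoint all-ones rectangles, each with at least $s$ rows and $s$ columns, that cover all but at most $sR+2s^2\opt(M)$ of the ones of $M$.
\end{lemma}

\begin{proof}
Take a minimum proper set; it has one triple for each head. We assign a \emph{remainder} with fewer than $s$ elements to every singleton and every head, in order of cardinality. A singleton is its own remainder. For a head, let $B$ be the union of the remainders of its two tails. If $|B|<s$, the remainder is $B$. Otherwise we call $B$ a \emph{block}, and the remainder is empty.

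There are at most $\opt(M)$ blocks, each with between $s$ and $2s$ elements. Tails are disjoint, so by induction each head is the disjoint union of its remainder and some blocks. Fix such a decomposition for every nonzero row. Each block and the rows that use it form an all-ones rectangle, and these rectangles are pairwise disjoint. The remainders contain at most $sR$ ones. The rectangles with fewer than $s$ rows contain at most $2s^2\opt(M)$ ones.
\end{proof}

\section{Minimum Linearization}\label{sec:min}

\subsection{Elementary Guarantees}

The following bounds serve as a benchmark. The last two come from the grouping method of \citet{Lup}.

\begin{proposition}\label{prop:upper}
For $d\ge2$, \texttt{Seq} and \texttt{Greedy} have approximation ratio at most $\min\{d-1,m\}$. The ratios $O(n/\log n)$ and $O(m/\log m)$ can be achieved in polynomial time.
\end{proposition}

\subsection{Hardness of Approximation}

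For $\varepsilon\in(0,1)$, let $\rho_\varepsilon(z)=z/2^{(\log z)^\varepsilon}$. This function is nondecreasing on the positive integers.

\begin{theorem}\label{thm:main}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $\varepsilon\in(0,1)$. For MLPs of unbounded degree, no randomized quasi-polynomial-time algorithm approximates the minimum size of an RML within $\rho_\varepsilon(d)$. The same holds for $\rho_\varepsilon(n)$ and for $\rho_\varepsilon(m)$.
\end{theorem}

The proof passes through an intermediate problem.

\begin{definition}
A \emph{switch system} consists of binary matrices $Z_1,\dots,Z_t$ with a common non-empty row set $U$ and column set $[n]$, where $t,n\ge2$.
\begin{itemize}
\item It is \emph{coherent} if $U$ can be partitioned into at most $|U|/n$ classes so that, for every class $U'$ and column $j$, some $Z_i$ equals $1$ on all of $U'\times\{j\}$.
\item It is \emph{scattered} if no $Z_i$ has an all-ones rectangle with $t$ rows and $t$ columns.
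\end{itemize}
\end{definition}

\begin{proposition}\label{prop:switch}
There is a constant $a_0\ge2$ with the following property. For every integer $a>a_0$, a randomized quasi-polynomial-time algorithm maps a 3-CNF formula of length $N$ to a switch system with $n=2^{\lceil\log N\rceil^a}$ and $t\le2^{(\log N)^{a_0}}$. With probability $1-o(1)$, the system is coherent if the formula is satisfiable, and scattered otherwise.
\end{proposition}

\begin{proposition}\label{prop:gadget}
There is a constant $c_1$ with the following property. A randomized polynomial-time algorithm maps a switch system to a binary matrix $M$ with $R=|U|n^5$ rows and $n$ columns such that:
\begin{enumerate}
\item[(a)] If the system is coherent, then $\opt(M)$ and $\opt(M^\top)$ are at most $12R$.
\item[(b)] If the system is scattered and $n\ge(t\log R)^{c_1}$, then with probability at least $0.99$ both $\opt(M)$ and $\opt(M^\top)$ are at least $Rn/(t\log R)^{c_1}$.
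\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:gadget} in \S\ref{sec:gadget} and Proposition~\ref{prop:switch} in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compose the two reductions, with $a>a_0/\varepsilon$. The number $R$ is quasi-polynomial in $N$, so for large $N$,
\[
12(t\log R)^{c_1}=2^{O((\log N)^{a_0})}<2^{(\log n)^\varepsilon}\le n.
\]
Hence, with probability at least $0.99-o(1)$, both $\opt(M)$ and $\opt(M^\top)$ are at most $12R$ if the formula is satisfiable, and both exceed $12R\rho_\varepsilon(n)$ otherwise.

The polynomial $f_M$ has at most $n$ variables and degree at most $n$, and $f_{M^\top}$ has at most $n$ monomials. An algorithm with any of the three ratios therefore distinguishes the two cases. Quasi-polynomial bounds are closed under composition, so 3-SAT would belong to BPQP.
\end{proof}

\section{From Switch Systems to Multilinear Programs}\label{sec:gadget}

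We assign a random point of a grid to each entry of $M$, and set the entry to $1$ when the point falls in a prescribed set. A partition of that set into lines yields artificial variables shared by many monomials. The set is designed so that such a partition needs the help of one matrix $Z_i$, and any one of them suffices. Proposition~\ref{prop:gadget} follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}.

\subsection{A Chain of Boxes}

Let $\Gamma=\{0,1\}^3\times\{0,\dots,t+1\}^3$ and $g=|\Gamma|=8(t+2)^3$. A \emph{line in direction $h$} is obtained by fixing all coordinates except the $h$-th.

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb{Z}^3$, with subscripts read modulo $3$. Put $a_0=0$, $a_k=a_{k-1}+e_k$, and $b_k=a_k\bmod2$. Sums involving the $b_k$ are taken modulo $2$. For $1\le k\le3t$, let $A_k$ be the line of $\{0,\dots,t+1\}^3$ through $a_{k-1}$ and $a_k$, and define
\[
B_k=\{b_{k-1},\,b_k,\,b_{k+1},\,b_{k-1}+e_{k+1}\},\qquad
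C_k=B_k\times A_k,\qquad
S_k=\{b_{k-1}+e_{k+1}\}\times A_k.
\]
For $0\le k\le3t$, let $L_k=\{b_k,b_{k+1}\}\times\{a_k\}$.

The set $B_k$ is the face of $\{0,1\}^3$ through $b_k$ spanned by $e_k$ and $e_{k+1}$. Thus $C_k$ is a three-dimensional box. It contains $L_{k-1}$, $L_k$, and $S_k$, which are pairwise disjoint lines in three different directions.

Consecutive lines $A_k$ and $A_{k+1}$ meet only in $a_k$. For $k'\ge k+2$, one of the coordinates $k+1$ and $k+2$ (modulo $3$) is constant on both $A_k$ and $A_{k'}$ and is larger on $A_{k'}$. Therefore
\begin{equation}\label{eq:chain}
C_k\cap C_{k+1}=L_k,\qquad C_k\cap C_{k'}=\emptyset\quad\text{for }k'\ge k+2.
\end{equation}
Define
\[
G=\Big(\bigcup_{k=1}^{3t}C_k\Big)\setminus\Big(L_0\cup L_{3t}\cup\bigcup_{k=1}^{3t}S_k\Big),
\qquad
H=G\cup\bigcup_{i=1}^tS_{3i}.
\]

\begin{lemma}\label{lem:tile}
For every $l\in[3t]$, the set $G\cup S_l$ can be partitioned into lines.
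\end{lemma}

\begin{proof}
By \eqref{eq:chain}, $G\cup S_l$ is the disjoint union of the sets
\[
C_k\setminus(L_{k-1}\cup S_k)\ \ (k<l),\qquad
C_l\setminus(L_{l-1}\cup L_l),\qquad
C_k\setminus(L_k\cup S_k)\ \ (k>l).
\]
Each is a box minus two disjoint lines in different directions. Slice the box by fixing its third free coordinate. The two lines lie in different slices, since they would otherwise cross. Each slice therefore loses at most one line, and what remains of it is a union of parallel lines.
\end{proof}

The set $G$ itself has no such partition, and the following weights certify this. Call $c_k=(b_{k-1},a_k)$, for $1\le k\le3t$, a \emph{center}. It belongs to $G$ and to no box other than $C_k$. Let $q_k=(b_k,a_k)\in L_k$. Then $q_1,\dots,q_{3t-1}\in G$, whereas $q_0,q_{3t}\notin H$. Define $w:\Gamma\to\mathbb{Z}$ by
\[
w(z)=\begin{cases}
1&\text{if $z$ is a center},\\
-1&\text{if }z\in\{q_1,\dots,q_{3t-1}\},\\
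-3t&\text{if }z\notin H,\\
0&\text{otherwise.}
\end{cases}
\]
The total weight of $G$ is $1$. For $i\in[t]$, let $X_i$ be the line through $c_{3i}$ in direction $1$. It consists of $c_{3i}$ and one point of $S_{3i}$.

\begin{lemma}\label{lem:dual}
Every line other than $X_1,\dots,X_t$ has total weight at most $0$.
\end{lemma}

\begin{proof}
There are only $3t$ centers, so it suffices to consider a line contained in $H$ that passes through a center $c_k$. We first show that it lies in $C_k$.

Suppose that its direction is one of the last three. Its point with free coordinate $t+1$ lies in some box $C_{k'}$. No fixed coordinate of a box equals $t+1$, so the whole line lies in $C_{k'}$, and thus $k'=k$. Among the first three directions, only $e_{k+2}$ leaves $C_k$. It leads to the point $(b_{k-1}+e_{k+2},a_k)$. This point is in no box, because $a_k$ can lie only on $A_k$ and $A_{k+1}$, and $b_{k-1}+e_{k+2}$ is in neither $B_k$ nor $B_{k+1}$.

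The line is therefore one of the three lines of $C_k$ through $c_k$, and it contains no other center. Two of these pass through $q_{k-1}$ or $q_k$, which has negative weight. The third meets $S_k$. It lies in $H$ only if $k=3i$ for some $i$, in which case it is $X_i$.
\end{proof}

\subsection{The Instance}

For $u\in U$ and $j\in[n]$, let
\[
H_{uj}=G\cup\bigcup_{i:\,Z_i(u,j)=1}S_{3i}.
\]
The rows of $M$ are the tuples $r=(r_1,\dots,r_6)\in U\times[n]^5$, and its columns are the indices $j\in[n]$. For each $h\in[6]$, each possible value $v$ of $r_h$, and each column $j$, draw a label $\ell_h(v,j)$ independently and uniformly from the $h$-th factor of $\Gamma$. Set
\[
\ell(r,j)=\big(\ell_1(r_1,j),\dots,\ell_6(r_6,j)\big),
\qquad
M(r,j)=1\iff\ell(r,j)\in H_{r_1j}.
\]

\begin{lemma}\label{lem:yes}
If the system is coherent, then $\opt(M)\le11R$ and $\opt(M^\top)\le12R$ for every choice of labels.
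\end{lemma}

\begin{proof}
For each class $U'$ and column $j$, fix an index $i$ such that $Z_i=1$ on $U'\times\{j\}$. For $u\in U'$, partition $H_{uj}$ into the lines that Lemma~\ref{lem:tile} gives for $G\cup S_{3i}$ and the other lines $S_{3i'}$ contained in $H_{uj}$. The latter have direction $6$. Hence the lines of direction $1$ in this partition depend only on $j$ and on the class of $u$.

Let $J_r^h$ be the set of columns $j$ such that the line through $\ell(r,j)$ in direction $h$ belongs to the partition of $H_{r_1j}$. The support of row $r$ is the disjoint union of $J_r^1,\dots,J_r^6$.

Define the $h$-th \emph{key} of $r$ to consist of $h$, the five entries of $r$ other than $r_h$, and, if $h=1$, the class of $r_1$. This key determines $J_r^h$. There are at most $R/n$ keys for each $h$. Building one set per key takes at most $6R$ triples, and assembling the rows takes at most $5R$ more.

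For $M^\top$, build the set of rows that have a given key, for each key whose set $J_r^h$ is non-empty. Every row has six keys, so this takes at most $6R$ triples. The support of column $j$ is the disjoint union of these sets over the keys with $j\in J_r^h$. Assembling all $n$ columns takes at most $n\cdot6R/n$ triples.
\end{proof}

\subsection{Lower Bound for Scattered Systems}

Give entry $(r,j)$ the weight $W(r,j)=w(\ell(r,j))$ if $M(r,j)=1$, and $W(r,j)=-3t$ otherwise. In both cases $-3t\le W(r,j)\le w(\ell(r,j))\le1$. Let
\[
p=\lceil4096\,g^2t^2\ln(Rn)\rceil,\qquad s=6000\,g\,p^6.
\]
A \emph{sunflower} is a set of $p$ rows in which each of the six coordinates is either constant or takes $p$ distinct values. We call coordinates of the second kind \emph{free}. The sunflower lemma of \citet{ER} states that among more than $k!(p-1)^k$ sets of size $k$ there are $p$ whose pairwise intersections all coincide. Applied to the sets $\{(h,r_h):h\in[6]\}$, it shows that any collection of more than $720p^6$ rows contains a sunflower.

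\begin{lemma}\label{lem:light}
Suppose that the system is scattered. With probability at least $1-(Rn)^{-p}$, every rectangle with at least $s$ rows and $s$ columns has average weight at most $1/(4g)$.
\end{lemma}

\begin{proof}
Fix a sunflower and $p$ columns, and condition on the labels of the constant coordinates. The $p^2$ points $\ell(r,j)$ are then independent. In column $j$, each is uniform on the same sub-box of $\Gamma$, spanned by the free coordinates. We claim that the expected total weight is at most $t^2p$.

If some coordinate $h\ge2$ is free, each sub-box is a disjoint union of lines in direction $h$. By Lemma~\ref{lem:dual}, every entry has expected weight at most $0$.

Otherwise only the first coordinate is free. It ranges over a set $U_0\subseteq U$ of size $p$, and each sub-box is a line. By Lemma~\ref{lem:dual}, column $j$ has expected weight at most $0$ unless this line is some $X_i$. In that case, the expected weight of the column is
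\[
\frac12\sum_{u\in U_0}\big(1-3t(1-Z_i(u,j))\big).
\]
This is positive only if column $j$ of $Z_i$ has fewer than $p/(3t)$ zeros in $U_0$. For each $i$, fewer than $t$ columns have this property. Indeed, $t$ such columns would all equal $1$ on at least $2p/3\ge t$ rows, contrary to the assumption. So at most $t^2$ columns have positive expected weight, and each contributes at most $p$. This proves the claim.

We have $t^2p\le p^2/(16g)$, and the weights lie in an interval of length at most $4t$. By Hoeffding's inequality, the total weight exceeds $p^2/(8g)$ with probability at most
\[
\exp\Big(-\frac{p^2}{2048\,g^2t^2}\Big)\le(Rn)^{-2p}.
\]
There are at most $(Rn)^p$ choices of a sunflower and $p$ columns. With probability at least $1-(Rn)^{-p}$, all of them have average weight at most $1/(8g)$.

Assume this event, and take a rectangle with at least $s$ rows and $s$ columns. Split its rows into sunflowers, leaving at most $720p^6$ rows. Split its columns into groups of size $p$, leaving fewer than $p$ columns. The leftover entries form a fraction at most $721p^6/s\le1/(8g)$ of the rectangle, and each has weight at most $1$. The result follows.
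\end{proof}

\begin{lemma}\label{lem:no}
Suppose that the system is scattered and $n\ge16gs^2$. With probability at least $0.99$, both $\opt(M)$ and $\opt(M^\top)$ are at least $Rn/(16gs^2)$.
\end{lemma}

\begin{proof}
Each $H_{uj}$ has total weight $1$, and each $\ell(r,j)$ is uniform on $\Gamma$. Hence the ones of $M$ have expected total weight $Rn/g$. The columns contribute independently, each an amount in $[-R,R]$. By Chebyshev's inequality, the total is at least $Rn/(2g)$ except with probability $4g^2/n$. This event and that of Lemma~\ref{lem:light} hold together with probability at least $0.99$.

In that case, disjoint all-ones rectangles with at least $s$ rows and $s$ columns have total weight at most $Rn/(4g)$. They must therefore leave at least $Rn/(4g)$ ones uncovered. Lemma~\ref{lem:rect} gives
\[
sR+2s^2\opt(M)\ge\frac{Rn}{4g}.
\]
Since $s\le n/(8g)$, we obtain $\opt(M)\ge Rn/(16gs^2)$. The same argument applies to $M^\top$, which has $n\le R$ rows.
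\end{proof}

Finally, $16gs^2\le(t\log R)^{c_1}$ for an absolute constant $c_1$. This completes the proof of Proposition~\ref{prop:gadget}.

\section{Conclusion and Future Work}\label{sec:end}

Sharing artificial variables can shrink a linearization by a factor proportional to the degree. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, efficient algorithms cannot even detect savings of almost this size when the degree is unbounded. The worst-case guarantee of \texttt{Seq} and \texttt{Greedy} thus has the optimal exponent. This is compatible with the gains that \citet{RCBN} observe on benchmarks of degree three and four.

Our proof leaves four questions open. First, the reduction is randomized and quasi-polynomial, so it does not give hardness under $\mathrm{P}\ne\mathrm{NP}$ alone. Second, the degree grows with the instance, so we obtain no bound for fixed $d$. Third, the bounds in $n$ and in $m$ use different instances, and they do not give an almost linear bound in $n+m$. Fourth, Lemma~\ref{lem:rect} relies on disjoint tails, so the theorem does not cover the overlapping products of \citet{AM}.

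\newpage
\appendix

\section{Proofs of Section~\ref{sec:min}}

\subsection{The Elementary Guarantees}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Delete the monomials of degree less than two, and then the unused variables. Now $\opt(f)\ge\max\{m,d-1,n/2\}$. Each step of \texttt{Seq} or \texttt{Greedy} merges two factors in at least one monomial, so these rules use at most $m(d-1)$ triples. This gives the ratio $\min\{d-1,m\}$. For the other two ratios we may therefore assume $m,n\ge4$.

If $m<\sqrt n$, the first ratio is already $O(n/\log n)$. Otherwise, split the variables into groups of at most $b=\lfloor\log m\rfloor$. Build every subset of a group that lies in some $J_i$, at one triple each, and assemble each monomial from its intersections with the groups. This takes at most $2m\lceil n/b\rceil$ triples, so the ratio is $O(n/\log n)$.

If $n<\sqrt m$, the first ratio is already $O(m/\log m)$. Otherwise, split the monomials into groups of at most $b=\lfloor\frac12\log n\rfloor$. Within a group, classify the variables by the monomials that contain them. Building the classes takes at most $n$ triples, and assembling the monomials takes at most $b2^b\le n$. The total is at most $2n\lceil m/b\rceil$, so the ratio is $O(m/\log m)$.
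\end{proof}

\subsection{Codes and Low-Degree Polynomials}

The rest of the appendix proves Proposition~\ref{prop:switch}, and its notation is independent of \S\ref{sec:gadget}. We fix a 3-CNF formula whose length $N$ is sufficiently large. Degrees are total degrees. We repeatedly use the Schwartz--Zippel lemma: a nonzero polynomial of degree at most $\Delta$ over a finite field $\F$ vanishes on at most a fraction $\Delta/|\F|$ of the points. We also use two published theorems.

\begin{theorem}[\citealp{DMS,CW}]\label{thm:code}
There is a polynomial-time reduction from a 3-CNF formula to a binary linear code and a positive integer $D_0$, at most the length of the code, with the following property. The minimum distance is at most $D_0$ if the formula is satisfiable, and at least $2D_0$ otherwise.
\end{theorem}

The \emph{agreement} of two functions is the fraction of points at which they are equal. For $\varphi:\F^\nu\to\F$, let $\mathrm{LA}(\varphi)$ be the average, over all affine lines in $\F^\nu$, of the largest agreement of $\varphi$ on the line with a univariate polynomial of degree at most $\Delta$. The following is a weak form of the low-degree test of \citet{AS}; see also \citet{HKSS}.

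\begin{theorem}[\citealp{AS}]\label{thm:ldt}
There is a constant $c_0\ge1$ such that the following holds whenever $0<\zeta<1$ and $|\F|\ge(2\nu\Delta/\zeta)^{c_0}$. If $\mathrm{LA}(\varphi)\ge\zeta$, then $\varphi$ has agreement at least $(\zeta/2)^{c_0}$ with a polynomial of degree at most $\Delta$.
\end{theorem}

We need its standard list-decoding consequence.

\begin{lemma}\label{lem:list}
In the setting of Theorem~\ref{thm:ldt}, let $\eta=(\zeta/2)^{c_0}$ and assume also $|\F|\ge25\Delta/\eta^2$. For every $\varphi:\F^\nu\to\F$ there are a list of at most $4/\eta$ polynomials of degree at most $\Delta$ and a function $\varphi'$ with $\mathrm{LA}(\varphi')<\zeta$ such that, at each point, $\varphi$ equals $\varphi'$ or a listed polynomial.
\end{lemma}

\begin{proof}
List the polynomials of degree at most $\Delta$ that have agreement at least $\eta/2$ with $\varphi$. Suppose that there were $k=\lceil4/\eta\rceil\le5/\eta$ of them. Their agreement sets would cover a fraction at least $k\eta/2-\binom k2\Delta/|\F|\ge3/2$ of the points, which is impossible.

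Put $\varphi'(z)=z_1^{\Delta+1}$ wherever $\varphi$ equals a listed polynomial, and $\varphi'(z)=\varphi(z)$ elsewhere. Every polynomial of degree at most $\Delta$ has agreement less than $\eta/2+(\Delta+1)/|\F|\le\eta$ with $\varphi'$. Theorem~\ref{thm:ldt} gives $\mathrm{LA}(\varphi')<\zeta$.
\end{proof}

\subsection{Homogeneous Tests}

A \emph{test} consists of points $z_1,\dots,z_5\in\F^\nu$ and a linear subspace $Y\subseteq\F^5$. A polynomial $f$ \emph{passes} it if $(f(z_1),\dots,f(z_5))\in Y$.

\begin{lemma}\label{lem:test}
One can compute $\Delta=O(\log^2N)$ from the formula so that the following holds. For every integer $K\ge1$ there is $\nu=O(K\log^4N)$ such that, for every finite field $\F$ of characteristic two with $|\F|>\Delta$, there is a distribution of tests in $\F^\nu$ with these properties:
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some nonzero polynomial of degree at most $\Delta$ passes with probability at least $1-4K/N$.
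\item[(b)] Otherwise, every nonzero polynomial of degree at most $\Delta$ passes with probability at most $2^{-K}+3\Delta/|\F|$.
\end{enumerate}
A test can be sampled in time polynomial in $N^{\log N}$, $K$, and $\log|\F|$.
\end{lemma}

\begin{proof}
\emph{The code.} Minimum distance is multiplicative under tensor products. Take the $\lceil\log N\rceil$-th tensor power of the code of Theorem~\ref{thm:code}, and raise $D_0$ to the same power. The distance is now at most $D_0$ in the satisfiable case and at least $ND_0$ otherwise. Take a direct sum with repetition codes of length $ND_0$ to make the dimension a power of two, $2^h$. Append zero coordinates to make the length $2^{h'}\ge ND_0$. Both distance bounds persist, and $h,h'=O(\log^2N)$.

Write the codeword of a message $\tau$ as $(\langle G_i,\tau\rangle)_{i\in\{0,1\}^{h'}}$, with $G_i\in\F_2^{2^h}$. The lower bound on the weight also holds for nonzero $\tau\in\F^{2^h}$, as one sees by expanding $\tau$ in a basis of $\F$ over $\F_2$.

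\emph{A random linear form.} Choose the integer $b\le h'$ with $ND_0/4<2^b\le ND_0/2$. For an affine map $\Phi:\F_2^{h'}\to\F_2^b$, the indicator of $\Phi(i)=0$ is $E_i(\Phi)=\prod_{l=1}^b(1+\Phi(i)_l)$. This is a polynomial of degree $b$ in the coefficients of $\Phi$. Let $\omega$ consist of variables for the coefficients of $K$ maps $\Phi_1,\dots,\Phi_K$, together with variables $r_1,\dots,r_K$ and $\sigma_1,\dots,\sigma_{h'}$. Define the vector of polynomials
\[
V(\omega)=\sum_{k=1}^K\sum_{i\in\{0,1\}^{h'}}r_k\,E_i(\Phi_k)\,\sigma_1^{i_1}\cdots\sigma_{h'}^{i_{h'}}\,G_i.
\]
It has degree at most $2h'+1$. Setting every $\Phi_k$ to zero shows that it is nonzero. Put $\Delta=h+2h'+1$.

Draw $\omega^*$ by choosing the coefficients of the maps uniformly in $\F_2$ and the other entries uniformly in $\F$. Once the maps are fixed, $\langle\tau,V\rangle$ is a polynomial in $r$ and $\sigma$. It is nonzero exactly when some $\Phi_k$ vanishes at a point in the support of the codeword of $\tau$. If the codeword has weight at most $D_0$, this happens with probability at most $KD_02^{-b}\le4K/N$.

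Suppose instead that the weight is at least $ND_0$. For each $k$, the number of zeros of $\Phi_k$ in the support is a sum of pairwise independent indicators with mean at least $2$. By Chebyshev's inequality, it is zero with probability at most $1/2$. In this case
\begin{equation}\label{eq:form}
\Pr[\langle\tau,V(\omega^*)\rangle=0]\le2^{-K}+\Delta/|\F|.
\end{equation}

\emph{The test.} The $\nu$ variables are $\omega$ and the entries of $2\times2$ matrices $X_1,\dots,X_h$. For tuples $u,v\in(\F^2)^h$, write $uv^\top$ for $(u_1v_1^\top,\dots,u_hv_h^\top)$, and let $V(v,\omega)=\langle v_1\otimes\dots\otimes v_h,V(\omega)\rangle$. The test consists of three homogeneous linear equations in five values of $f$:
\begin{subequations}
\begin{align}
f(\lambda_1X_1,\dots,\lambda_hX_h,\omega)&=\lambda_1\cdots\lambda_h\,f(X_1,\dots,X_h,\omega),\label{t1}\\
f(uv^\top,\omega)\,V(v',\omega')&=f(uv'^\top,\omega')\,V(v,\omega),\label{t2}\\
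f(I,\dots,I,\omega^*)&=0.\label{t3}
\end{align}
\end{subequations}
Here $I$ is the identity matrix, $\omega^*$ is drawn as above, and $\lambda,X,u,v,v',\omega,\omega'$ are independent and uniform over $\F$.

For $\tau\ne0$, the polynomial $f_\tau=\tau^\top(X_1\otimes\dots\otimes X_h)V(\omega)$ is nonzero and has degree at most $\Delta$. It always satisfies \eqref{t1} and \eqref{t2}, and $f_\tau(I,\dots,I,\omega^*)=\langle\tau,V(\omega^*)\rangle$. A message whose codeword has minimum weight therefore gives (a).

For (b), let $f\ne0$ have degree at most $\Delta$. If \eqref{t1} or \eqref{t2} is not a polynomial identity, it holds with probability at most $3\Delta/|\F|$. Suppose that both are identities. By \eqref{t1}, every monomial of $f$ has degree one in each $X_l$, so
\[
f=\sum_{i,j\in\{0,1\}^h}B_{ij}(\omega)\prod_{l=1}^hX_l[i_l,j_l]
\]
for some polynomials $B_{ij}$. Comparing coefficients in \eqref{t2} gives $B_{ij}(\omega)V_{j'}(\omega')=B_{ij'}(\omega')V_j(\omega)$ for all $i,j,j'$. Fix $j'$ and a point $\omega'$ with $V_{j'}(\omega')\ne0$. Then $B_{ij}=\tau_iV_j$ with $\tau_i=B_{ij'}(\omega')/V_{j'}(\omega')$. Thus $f=f_\tau$ with $\tau\ne0$, and \eqref{eq:form} bounds the probability of \eqref{t3}.
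\end{proof}

\subsection{A Distribution of Small Sets}

The \emph{density} of a subset $A$ of a finite set $P$ is $|A|/|P|$.

\begin{lemma}\label{lem:edges}
In quasi-polynomial time one can compute a set $P$ and positive numbers $\beta,\gamma$, and sample from a distribution of subsets of $P$, called \emph{edges}. The numbers $|P|$, $1/\beta$, and $1/\gamma$ are quasi-polynomial integers, $\gamma\le1/N$, and the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is an indexed family of subsets of $P$, each of density at most $2\gamma$, with the following property. With probability at least $1-N^{-1/2}$, a random edge is contained in at least a fraction $\beta$ of them.
\item[(b)] Otherwise, every subset of density at most $N\gamma$ contains a random edge with probability at most $\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.} Take $\Delta$ from Lemma~\ref{lem:test}. Let $D=\binom{\Delta+7}{7}$ and $q=3D+1$, and let $Q$ be the least power of two with $Q\ge8N^q$. Set
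\[
\gamma=1/Q,\quad\beta=\gamma^{q-1}/2,\quad\theta=\gamma^q,\quad
\xi=\theta^{2D+1},\quad\zeta=\xi\theta^5,\quad\eta=(\zeta/2)^{c_0},\quad\delta=\eta\theta^3.
\]
Let $K=\lceil\log(2/\delta)\rceil$, which determines $\nu$. Finally, let $\F$ be the smallest extension of $\F_Q$ with
\begin{equation}\label{eq:field}
|\F|\ge(100\,\nu q\Delta/\delta)^{c_0+2}.
\end{equation}
These choices are not circular, because $\Delta$ does not depend on $K$ and $\nu$ does not depend on $\F$. The numbers $q$, $K$, $\nu$, and $\log|\F|$ are polylogarithmic in $N$. Inequality \eqref{eq:field} implies the hypotheses of Lemma~\ref{lem:list} and every bound on $1/|\F|$ used below. It also makes the probability in Lemma~\ref{lem:test}(b) at most $\delta$.

\emph{Edges.} Let $P=\F^\nu\times\F$. An edge is sampled in four steps.
\begin{enumerate}
\item Draw a test $(z_1,\dots,z_5,Y)$ and uniform points $z_6,z_7\in\F^\nu$. Let $\pi(s)=\sum_{l=1}^7s_lz_l$ for $s\in\F^7$.
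\item Let $\mathcal{G}$ be the space of polynomials $g$ in seven variables, of degree at most $\Delta$, whose values at the first five unit vectors form a vector in $Y$. A polynomial $f$ of degree at most $\Delta$ passes the test if and only if $f\circ\pi\in\mathcal{G}$.
\item Draw independent uniform points $s^1,\dots,s^q\in\F^7$. Let $p_i=\pi(s^i)$ and $\mathcal{C}=\{(g(s^1),\dots,g(s^q)):g\in\mathcal{G}\}$.
\item Draw $(v_1,\dots,v_q)$ uniformly from $\mathcal{C}^\perp\subseteq\F^q$, and output $\{(p_i,v_i):i\in[q]\}$.
\end{enumerate}

\emph{Proof of (a).} Let $f$ be the polynomial of Lemma~\ref{lem:test}(a), and let $\Tr:\F\to\F_Q$ be the trace. For $\lambda\in\F\setminus\{0\}$, put
\[
A_\lambda=\{(p,v)\in P:\Tr(\lambda vf(p))=0\}.
\]
Its density is at most $\gamma+\Delta/|\F|\le2\gamma$. With probability at least $1-4K/N\ge1-N^{-1/2}$, the polynomial $f$ passes the test, and then $\sum_iv_if(p_i)=0$. In that case the $\F_Q$-linear map $\lambda\mapsto(\Tr(\lambda v_if(p_i)))_{i\in[q]}$ has rank at most $q-1$. Its kernel has at least $|\F|\gamma^{q-1}-1\ge\beta|\F|$ nonzero elements $\lambda$, and the edge lies in $A_\lambda$ for each of them.

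\emph{Proof of (b).} Let $A\subseteq P$ have density $\mu\le N\gamma$. Fix a nontrivial additive character $\chi$ of $\F$, and expand $\mathbf{1}_A(p,v)=\sum_{\alpha\in\F}\widehat A_p(\alpha)\chi(\alpha v)$. Conditional on the first three steps, the probability that the edge lies in $A$ is
\begin{equation}\label{eq:fourier}
\sum_{\alpha\in\mathcal{C}}\ \prod_{i=1}^q\widehat A_{p_i}(\alpha_i).
\end{equation}
Parseval's identity gives $\sum_\alpha|\widehat A_p(\alpha)|^2\le1$. Hence $\Lambda(p)=\{\alpha:|\widehat A_p(\alpha)|\ge\theta\}$ has at most $\theta^{-2}$ elements.

We use the following observation twice. For independent uniform $s,s'\in\F^7$, the vectors $(s_6,s_7)$ and $(s'_6,s'_7)$ are linearly independent except with probability $2/|\F|$. When they are, $\pi(s)$ and $\pi(s')$ are independent and uniform in $\F^\nu$, over the choice of $z_6$ and $z_7$.

\emph{Step 1: the zero codeword.} Let $\mu_\pi=\E_s\widehat A_{\pi(s)}(0)\in[0,1]$. By the observation, $\E(\mu_\pi-\mu)^2\le2/|\F|$. The term $\alpha=0$ of \eqref{eq:fourier} is nonnegative, and its expectation is
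\[
\E\,\mu_\pi^q\le\mu^q+q\sqrt{2/|\F|}\le\mu^q+\theta.
\]

\emph{Step 2: polynomials that often meet the sets $\Lambda(p)$.} Let $\mathcal{E}$ be the event that some nonzero $g\in\mathcal{G}$ satisfies $\Pr_s[g(s)\in\Lambda(\pi(s))]\ge\xi$. We claim that $\Pr[\mathcal{E}]\le8\theta$.

Choose $\theta^{-2}$ functions $\varphi:\F^\nu\to\F$ whose values at each point $p$ include all of $\Lambda(p)$, and apply Lemma~\ref{lem:list} to each. These functions and their lists depend only on $A$. If $\mathcal{E}$ occurs, then $g$ has agreement at least $\xi\theta^2$ with $\varphi\circ\pi$ for one of the functions $\varphi$. For a given $\varphi$ there are two possibilities.

The first is that $g=f\circ\pi$ for a listed polynomial $f$. Then $f$ is nonzero and passes the test. This has probability at most $4\delta/\eta=4\theta^3$.

Otherwise, $g$ has agreement at least $\xi\theta^2-4\Delta/(\eta|\F|)\ge\xi\theta^2/2$ with $\varphi'\circ\pi$. This agreement is the average of the agreements along the parametrized lines $x\mapsto s+xs'$, and $g$ has degree at most $\Delta$ on each. By the observation, the image of such a line under $\pi$ is a uniform line of $\F^\nu$, outside an event of probability at most $3/|\F|$ that includes $\pi(s')=0$. So the largest agreement of $\varphi'\circ\pi$ with a polynomial of degree at most $\Delta$ has expectation at most $\mathrm{LA}(\varphi')+3/|\F|\le2\zeta$. By Markov's inequality, the second possibility has probability at most $4\zeta/(\xi\theta^2)=4\theta^3$.

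Summing over the $\theta^{-2}$ functions proves the claim.

\emph{Step 3: the nonzero codewords.} Split $s^1,\dots,s^{3D}$ into three consecutive batches of $D$ points. Call a batch \emph{interpolating} if no nonzero polynomial of degree at most $\Delta$ vanishes on it. The space of polynomials of degree at most $\Delta$ has dimension $D$. While the subspace vanishing on the points drawn so far is nonzero, a new point lowers its dimension except with probability $\Delta/|\F|$. Hence all three batches are interpolating except with probability $3D\Delta/|\F|\le\theta$.

Suppose that they are, and that $\mathcal{E}$ does not occur. At most $\theta^{-2D}$ nonzero polynomials $g\in\mathcal{G}$ satisfy $g(s^i)\in\Lambda(p_i)$ throughout the third batch. The point $s^q$ is independent of everything fixed so far. The probability that one of these polynomials also satisfies $g(s^q)\in\Lambda(p_q)$ is therefore at most $\theta^{-2D}\xi=\theta$.

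Thus, outside an event of probability at most $10\theta$, the batches are interpolating and every nonzero $\alpha\in\mathcal{C}$ has an index $i>2D$ with $|\widehat A_{p_i}(\alpha_i)|<\theta$. The nonzero codewords then contribute to \eqref{eq:fourier} at most
\[
\theta\sum_{\alpha\in\mathcal{C}}\ \prod_{i=1}^{D}|\widehat A_{p_i}(\alpha_i)|\prod_{i=D+1}^{2D}|\widehat A_{p_i}(\alpha_i)|\le\theta.
\]
The inequality follows from Cauchy--Schwarz and Parseval, because each batch determines the codeword. Together with Step~1, this shows that the edge lies in $A$ with probability at most
\[
\mu^q+12\theta\le(N^q+12)\gamma^q\le2N^q\gamma^q\le\gamma^{q-1}/4=\beta/2.\qedhere
\]
\end{proof}

\subsection{Construction of the Switch System}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Take $P$, $\beta$, and $\gamma$ from Lemma~\ref{lem:edges}, and let $t=\max\{N^2,2|P|\}$. Then $t\le2^{(\log N)^{a_0}}$ for an absolute constant $a_0\ge2$. Given $a>a_0$, set
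\[
n=2^{\lceil\log N\rceil^a},\qquad k=2\log n,\qquad C=N\beta^{-k},\qquad U=[nC],\qquad\kappa=\lfloor1/(4k\gamma)\rfloor.
\]
All of these are of quasi-polynomial size, $k$ is polylogarithmic, and $\kappa\ge1/(8k\gamma)$.

A \emph{bundle} is the union of $k$ independent random edges. A \emph{probe} is the set formed by $\kappa$ independent uniform elements of $P$. Draw $N$ bundles for each row $u\in U$ and $N$ probes for each column $j\in[n]$, all independently. For $i,i'\in[N]$, let $Z_{ii'}(u,j)=1$ if the $i$-th bundle of $u$ is disjoint from the $i'$-th probe of $j$. Repeat one matrix as needed to obtain exactly $t$ matrices.

\emph{Satisfiable formulas.} Call a bundle \emph{good} if each of its edges lies in at least a fraction $\beta$ of the sets of Lemma~\ref{lem:edges}(a). A bundle is good with probability at least $1-kN^{-1/2}\ge1/2$. So every row has a good bundle, except with probability $|U|2^{-N}=o(1)$. Fix such an outcome of the bundles.

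The union of $k$ independent random members of the family contains a given good bundle with probability at least $\beta^k$. Among $C$ independent unions of this kind, none contains it with probability at most $e^{-N}$. Since $|U|e^{-N}<1$, there are sets $A^1,\dots,A^C$, each of density at most $2k\gamma$, such that every row has a bundle inside one of them. Assign each row to one such set. This partitions $U$ into at most $C=|U|/n$ classes.

The probes are independent of these choices, and a probe avoids $A^c$ with probability at least $1-2k\gamma\kappa\ge1/2$. Except with probability $Cn2^{-N}=o(1)$, for every $c$ each column has a probe that avoids $A^c$.

Coherence also requires all rows of a class to use the same bundle index $i$. We arrange this by refining the choice above. It suffices to take $C/N=\beta^{-k}$ sets $A^c$: by independence, the union of $k$ random members contains a given good bundle with probability at least $\beta^k$, so $\beta^{-k}$ such unions contain it with probability at least $1-1/e$. By averaging over the distribution of bundles, there is a fixed choice of $\beta^{-k}$ sets, made before any sampling, such that a random bundle lies in one of them with probability at least $(1-1/e)/2>1/4$. Except with probability $|U|(3/4)^N=o(1)$, every row then has a bundle inside one of these sets. Classify each row by a pair $(c,i)$ such that its $i$-th bundle lies in $A^c$. This gives at most $N\beta^{-k}=|U|/n$ classes. The estimate for the probes applies to these sets as well. For a class $(c,i)$ and a column $j$, choose a probe $i'$ of $j$ that avoids $A^c$. Then $Z_{ii'}(u,j)=1$ for every $u$ in the class, so the system is coherent.

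\emph{Unsatisfiable formulas.} Suppose that $Z_{ii'}$ has an all-ones rectangle with $t$ rows and $t$ columns. Then some set $A\subseteq P$ contains the $i$-th bundles of $t$ rows and avoids the $i'$-th probes of $t$ columns. Fix $i$, $i'$, and $A$. If $A$ has density at most $N\gamma$, Lemma~\ref{lem:edges}(b) shows that the first event has probability at most
\[
\big(|U|(\beta/2)^k\big)^t=(N/n)^t\le2^{-t}.
\]
If $A$ has larger density, the second event has probability at most
\[
\big(ne^{-\kappa N\gamma}\big)^t\le\big(ne^{-N/(8k)}\big)^t\le2^{-t}.
\]
A union bound over $i$, $i'$, and $A$ shows that the system is scattered except with probability $N^22^{|P|-t}\le N^22^{-t/2}=o(1)$.
\end{proof}

\end{document}
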